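\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\thetas}{\theta^\ast}
\newcommand{\thetao}{\theta^\circ}
\newcommand{\btheta}{\bar\theta}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\kg}{\texttt{k-grad}}
\newcommand{\nkg}{\texttt{n+k-1-grad}}

\title{Validity of the Distributed Bootstrap: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
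\maketitle

\begin{abstract}
In this paper, we give a short proof that the \kg{} and \nkg{} bootstraps of
\citet{ycc20} yield valid simultaneous confidence intervals in linear and
generalized linear models. One argument covers all four of their theorems. It
shows that the bootstrap covariance is consistent in operator norm, and then
compares distributions by adding a little Gaussian noise. Apart from textbook
facts, the only result quoted is a standard bound on sums of independent random
matrices. The argument also gives a polynomial rate, and it requires no more
rounds of communication than the original theorems, and sometimes fewer.
\end{abstract}

\section{Introduction}

\subsection{Background}

When $N=nk$ observations are split over $k$ machines, an ordinary bootstrap
calls on every machine for every resample. \citet{ycc20} avoid this cost. They
estimate the parameter by $\tau$ rounds of the communication-efficient surrogate
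likelihood (CSL) iteration of \citet{jly19}, and attach Gaussian multipliers to
the gradients that the master machine already holds after the last round. Their
main result is that the resulting simultaneous confidence intervals have
asymptotically exact coverage once $\tau$ reaches an explicit threshold, while
the dimension $d$ grows polynomially with $n$ and $k$.

The result is stated as four theorems, one for each combination of two bootstraps
and two models (Theorems 3.1, 3.2, 3.6 and 3.7; we use the numbering of the
arXiv version). The proof passes through twenty-six lemmas. It compares each
distributed bootstrap with an oracle bootstrap, controls covariance matrices
entry by entry, and invokes the Gaussian approximation, comparison and bootstrap
theory of \citet{cck13}.

\subsection{Our Contributions}

We prove all four theorems with five short lemmas. The savings come from the
following observations.
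\begin{itemize}
\item Both bootstraps assign one multiplier to each block of a partition of the
data, and the two models differ only in the Lipschitz constant of the Hessian.
There is therefore only one case to treat.
\item Centering the block gradients cancels their common bias exactly. What
remains is controlled by second moments in the Frobenius norm, and this already
makes the bootstrap covariance consistent in \emph{operator} norm.
\item Two Gaussian vectors whose covariances are close in operator norm have the
same law after small Gaussian perturbations. The same perturbation reduces the
central limit theorem to Lindeberg's argument. Neither an oracle bootstrap nor
the theory of \citet{cck13} is needed.
\item The CSL iterates can be compared directly with the linear term of the
Bahadur expansion. One identity then handles both the distributed and the
centralized estimator.
\end{itemize}
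The conclusions are also somewhat stronger. The coverage error is polynomially
small, as anticipated in Remark 3.5 of \citet{ycc20}. Moreover, \kg{} can be
valid after a single round, whereas the original thresholds for it are always at
least two.

\subsection{Related Works}

Earlier resampling methods for large data sets include those of \citet{ktsj14}
and \citet{svs16}. The only previous proof of the present theorems that we know
of is in \citet{ycc20}. \citet{ycc22} treat sparse high-dimensional models, again
through entrywise covariance bounds. \citet{tbz21} adapt the two bootstraps to
quantile regression and leave their analysis open.

The individual tools used below are known, and our contribution is the reduction
to them. The contraction of the CSL map goes back to \citet{jly19}, and its two
phases in generalized linear models (GLMs) were worked out by \citet{ycc20}.
Localizing a minimizer by convexity is standard; see, e.g., \citet{zdw13}.
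Gaussian smoothing combined with the replacement method of \citet{lin22}
underlies the coupling of \citet{yur78}; see \citet[Chapter 10]{pol02}.
\citet{cmu22} use it in the $\ell_\infty$-norm, and they also absorb a covariance
mismatch by adding a multiple of the identity. Our anti-concentration bound is a
weak form of the inequalities of \citet{naz03} and \citet{cck15}. We prove it by
the integration by parts found in \citet[Theorem 1]{ck26}, carried out one
coordinate at a time instead of after smoothing. The matrix inequality is taken
from \citet{tro16}. It is used only for the concentration of sample Hessians, for
which the original proof also quotes matrix inequalities.

\subsection{Notations}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator
norm of a matrix, $\|\cdot\|_\infty$ for the maximum norm of a vector, and
$\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $N\to\infty$, with
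$d,n,k,\tau$ and the model allowed to depend on $N$, and inequalities are
asserted for large $N$. Positive constants $c,C$, and the constants implicit in
$\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $N$.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability
$O(N^{-c})$ for some $c>0$. For a random variable $X$ and a number $a>0$, we
write
\[
X\prec a\quad\text{if, for each fixed $\kappa>0$,}\quad |X|\le N^\kappa a
\ \text{ w.h.p.}
\]
This is a weak variant of the stochastic domination of \citet{eky13}. Finitely
many such bounds may be added or multiplied. By Markov's inequality, $X\prec a$
whenever $\Ee X^2\lesssim a^2\log^C N$. We call $X$ \emph{small} if
$X\prec N^{-c}$ for some $c>0$. For a nonrandom $X$, this means that
$X=O(N^{-c})$ for some $c>0$.

\section{Methodology}\label{sec:method}

We recall the procedure of \citet{ycc20}. As in their paper, the data
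$Z_1,\dots,Z_N$ are independent copies of $Z$, the loss $\cL(\theta;Z)$ is convex
and twice differentiable in $\theta\in\R^d$, and the target $\thetas$ minimizes
$\cL^\ast(\theta)=\Ee\,\cL(\theta;Z)$.

\subsection{Distributed Data Processing}

Each of the $k$ machines stores $n$ observations, and the first machine is the
master. For a set $B$ of indices, put
\[
\cL_B(\theta)=\frac1{|B|}\sum_{i\in B}\cL(\theta;Z_i).
\]
We use the subscript $1$ when $B$ is the master's sample and the subscript $N$
when $B$ is the whole sample. The centralized estimator is
$\htheta=\arg\min\cL_N$.

\subsection{CSL Estimator}

The iteration starts from $\ttheta^{(0)}=\arg\min\cL_1$, and each round of
communication performs the update
\begin{equation}\label{eq:csl}
\ttheta^{(j+1)}=\ttheta^{(j)}
-\nabla^2\cL_1(\ttheta^{(j)})^{-1}\nabla\cL_N(\ttheta^{(j)}).
\end{equation}
After $\tau\ge1$ rounds, set
\[
\ttheta=\ttheta^{(\tau)},\qquad \btheta=\ttheta^{(\tau-1)},\qquad
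\tT=\nabla^2\cL_1(\btheta)^{-1}.
\]
We will see that all these objects are well defined w.h.p. On the remaining event
they may be given arbitrary values. The statistics to be calibrated are
\[
T=\sqrt N\|\ttheta-\thetas\|_\infty\qquad\text{and}\qquad
\widehat T=\sqrt N\|\htheta-\thetas\|_\infty .
\]

\subsection{Distributed Bootstrap Algorithms}

Partition the indices into $m$ blocks. For \kg{}, the blocks are the $m=k$
machines. For \nkg{}, the master's sample is further split into singletons, so
that $m=n+k-1$. Let $Y$ be the $d\times m$ matrix whose column for the block $B$
is
\begin{equation}\label{eq:Y}
Y_B=\sqrt{|B|/m}\,\big(\nabla\cL_B(\btheta)-\nabla\cL_N(\btheta)\big).
\end{equation}
In both methods, the bootstrap statistic and its quantile are
\[
W=\|\tT Y\epsilon\|_\infty,\qquad
c_W(\alpha)=\inf\{u\in\R:P_\epsilon(W\le u)\ge\alpha\},
\]
where $\epsilon\sim\cN(0,I_m)$ is independent of the data and $P_\epsilon$ is
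probability given the data. The two choices of partition give the statistics
called $\overline W$ and $\widetilde W$ in \citet{ycc20}. The confidence
intervals are $\ttheta_l\pm N^{-1/2}c_W(\alpha)$ for $l=1,\dots,d$.

\section{Theoretical Results}

We state one general theorem in Section~\ref{sec:over}, and specialize it to the
two models in Sections~\ref{sec:lm} and~\ref{sec:glm}. All proofs are in the
appendix.

\subsection{An Overview}\label{sec:over}

Write $s=\nabla\cL(\thetas;Z)$ and $A=\nabla^2\cL(\thetas;Z)$, and let $s_i,A_i$
be their values at $Z_i$. Put $H=\Ee A$ and $V=\Ee\,ss^\top$. We use only the
following properties of the model.
\begin{itemize}
\item[\textbf{(C1)}] $\Ee s=0$, $\Ee\|s\|^4\lesssim d^2$, and the eigenvalues of
$H$ and $V$ lie in $[c,C]$.
\item[\textbf{(C2)}] $\|\Ee A^2\|\lesssim d$ and
$\Ee\max_{i\le N}\|A_i\|^2\lesssim d^2\log^2N$.
\item[\textbf{(C3)}] There is a number $K\ge1$, which may depend on $N$, such
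that almost surely
\[
\|\nabla^2\cL(\theta;Z)-A\|\le K\|\theta-\thetas\|
\quad\text{for all $\theta$ with }K\|\theta-\thetas\|\le1 .
\]
\end{itemize}
We will take $K=1$ in the linear model and $K\asymp d^{3/2}$ in the GLM. Define
\begin{equation}\label{eq:a}
r_n=\sqrt{d/n},\qquad r_N=\sqrt{d/N},\qquad
a_0=r_n,\qquad a_{t+1}=a_t\max\{r_n,Ka_t\}.
\end{equation}
The number $a_t$ measures the error left by $t$ rounds of CSL. If $Kr_n\le1$,
then $a_t\le r_n$ for all $t$, by induction.

\begin{theo}[both methods, general loss]\label{theo:main}
Assume (C1)--(C3). Suppose that, for a fixed integer $t\ge1$, the four numbers
\begin{equation}\label{eq:cond}
Kr_n,\qquad Kd/\sqrt N,\qquad d^3/m,\qquad \sqrt N\,a_t
\end{equation}
are small. If $\tau\ge t$, then for some $c>0$,
\begin{equation}\label{eq:main}
\sup_{\alpha\in(0,1)}\big|P(T\le c_W(\alpha))-\alpha\big|
+\sup_{\alpha\in(0,1)}\big|P(\widehat T\le c_W(\alpha))-\alpha\big|=O(N^{-c}).
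\end{equation}
\end{theo}

Only the last number in \eqref{eq:cond} involves the rounds of communication, and
it is there to make the point estimator accurate. The bootstrap imposes no
further condition on $\tau$.

In the next two subsections $d\to\infty$, $n=d^{\gamma_n}$ and $k=d^{\gamma_k}$,
with constant exponents $\gamma_n,\gamma_k\ge0$. Then $m\asymp d^{\gamma_m}$,
where
\[
\gamma_m=\gamma_k\ \text{ for \kg},\qquad
\gamma_m=\gamma_n\vee\gamma_k\ \text{ for \nkg}.
\]

\subsection{Linear Model}\label{sec:lm}

Let $Z=(x,y)$ with $y=x^\top\thetas+e$, where $e$ is independent of $x$ and has
mean zero and variance $\sigma^2$. The loss is $(y-x^\top\theta)^2/2$. The
assumptions of \citet{ycc20} are as follows, with positive constants $L,L',\mu$.
\begin{itemize}
\item[\textbf{(A1)}] $\sup_{\|w\|\le1}\Ee\exp((w^\top x)^2/L^2)=O(1)$, and
$\Sigma=\Ee\,xx^\top$ has $\lambda_{\min}(\Sigma)\ge1/\mu$.
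\item[\textbf{(A2)}] $\Ee\exp(e^2/L'^2)=O(1)$, and $\sigma$ is a positive
constant.
\end{itemize}

\begin{theo}[both methods, linear model]\label{theo:lm}
Under (A1) and (A2), the bound \eqref{eq:main} holds whenever $\gamma_n>1$,
$\gamma_m>3$ and
\[
\tau\ge\tau_{\rm lin}:=1+\Big\lfloor\frac{\gamma_k+1}{\gamma_n-1}\Big\rfloor .
\]
\end{theo}

\begin{rem}
This contains Theorems 3.1 and 3.2 of \citet{ycc20}, which assert
\eqref{eq:main} with $o(1)$ on the right. Both assume $\gamma_n>1$ and
$\gamma_m>3$, and the second also assumes $\gamma_n+\gamma_k>4$. Their thresholds
for \kg{} and \nkg{} are respectively
\[
1+\Big\lfloor\max\Big\{\frac{\gamma_k+1}{\gamma_n-1},\,
1+\frac3{\gamma_n-1}\Big\}\Big\rfloor
\quad\text{and}\quad
1+\Big\lfloor\frac{\max\{\gamma_k-1,\,\gamma_n\wedge\gamma_k,\,1\}+2}
{\gamma_n-1}\Big\rfloor,
\]
and each is at least $\tau_{\rm lin}$. When $3<\gamma_k<\gamma_n-2$,
Theorem~\ref{theo:lm} shows that one round suffices for \kg{}.
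\end{rem}

\subsection{Generalized Linear Model}\label{sec:glm}

Now let $\cL(\theta;Z)=g(y,x^\top\theta)$, where $g$ is three times
differentiable in its second argument, and let primes denote derivatives in that
argument. We need the first three assumptions of \citet{ycc20}.
\begin{itemize}
\item[\textbf{(B1)}] There are constants $\Delta,\Delta'>0$ with
$|x^\top\thetas|\le\Delta'$ almost surely and such that, uniformly in $a$, the
function $g'(a,\cdot)$ is $O(1)$ on $[-\Delta,\Delta]$, while $g''(a,\cdot)$ is
$O(1)$ and $1$-Lipschitz on $[-\Delta-\Delta',\Delta+\Delta']$.
\item[\textbf{(B2)}] $\|x\|_\infty=O(1)$.
\item[\textbf{(B3)}] The eigenvalues of $\nabla^2\cL^\ast(\thetas)$ and $V$ lie
in $[c,C]$.
\end{itemize}
Their moment assumption (B4) is not used. Following them, define
\[
\tau_0=1+\Big\lfloor\log_2\frac{\gamma_n-1}{\gamma_n-4}\Big\rfloor,\qquad
\nu_0=2-\frac{2^{\tau_0}(\gamma_n-4)}{\gamma_n-1}.
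\]

\begin{theo}[both methods, GLM]\label{theo:glm}
Under (B1)--(B3), the bound \eqref{eq:main} holds whenever $\gamma_n>4$,
$\gamma_n+\gamma_k>5$, $\gamma_m>3$ and
\[
\tau\ge\tau_{\rm glm}:=\tau_0+
\Big\lfloor\frac{\gamma_k-2}{\gamma_n-1}+\nu_0\Big\rfloor .
\]
\end{theo}

\begin{rem}
This contains Theorems 3.6 and 3.7 of \citet{ycc20}. The former concerns \kg{}
and assumes $\gamma_n>4$ and $\gamma_k>3$. The latter concerns \nkg{} and assumes
$\gamma_n>4$ and $\gamma_n+\gamma_k>5$. In either case our three conditions on
the exponents follow. Their thresholds are respectively
\[
\max\{\tau_{\rm glm},\,\tau_0+1\}
\quad\text{and}\quad
\tau_0+\Big\lfloor\frac{\max\{\gamma_k-1,\,\gamma_n\wedge\gamma_k\}-1}
{\gamma_n-1}+\nu_0\Big\rfloor,
\]
and each is at least $\tau_{\rm glm}$.
\end{rem}

\section{Discussion}

Each of the four original theorems assumes that the number of multipliers exceeds
$d^3$ by a power of $d$. This leaves enough room to carry out every estimate on
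the data in Euclidean norms. The maximum norm matters only in the two Gaussian
lemmas of Appendix~\ref{app:boot}.

We do not claim that the condition on $m$ or the thresholds for $\tau$ are
necessary. The argument also does not reach the sparse setting of \citet{ycc22},
where $d$ may exceed $N$ and sample covariances are not consistent in operator
norm.

\appendix

\section{Proofs of Main Results}

Throughout the appendix, $H_B=\nabla^2\cL_B(\thetas)$ and
\[
\thetao=\thetas-H^{-1}\nabla\cL_N(\thetas),\qquad
S=\sqrt N(\thetao-\thetas),\qquad
\Omega=H^{-1}VH^{-1},\qquad \hO=\tT YY^\top\tT .
\]
Thus $S=-N^{-1/2}\sum_iH^{-1}s_i$ has mean zero and covariance $\Omega$, and
$\tT Y\epsilon\sim\cN(0,\hO)$ given the data. Let $G\sim\cN(0,\Omega)$, let $F$
be the distribution function of $\|G\|_\infty$, and for a random vector $U$ put
\[
\rho(U)=\sup_{u\in\R}\big|P(\|U\|_\infty\le u)-F(u)\big| .
\]

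\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Lemma~\ref{lem:bahadur},
\[
\big\|\sqrt N(\ttheta-\thetas)-S\big\|_\infty
+\big\|\sqrt N(\htheta-\thetas)-S\big\|_\infty
\prec\sqrt N\,a_t+Kd/\sqrt N,
\]
which is small. Since $N\ge m$, Lemma~\ref{lem:gauss}(a) shows that $\rho(S)$ is
small. By Lemma~\ref{lem:anti}, so are $\rho(\sqrt N(\ttheta-\thetas))$ and
$\rho(\sqrt N(\htheta-\thetas))$. Next, $\|\hO-\Omega\|$ is small by
Lemma~\ref{lem:var}, and we may apply Lemma~\ref{lem:gauss}(b) given the data.
Hence there is $\eta=N^{-c}$ such that the distribution functions of $T$ and
$\widehat T$ are uniformly within $\eta$ of $F$, and such that
\[
\sup_u|P_\epsilon(W\le u)-F(u)|\le\eta
\]
on an event of probability at least $1-\eta$.

For $u<c_W(\alpha)$ we have
$P_\epsilon(W\le u)<\alpha\le P_\epsilon(W\le c_W(\alpha))$. As $F$ is
continuous, it follows that $|F(c_W(\alpha))-\alpha|\le\eta$ on this event, and
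there
\[
F(T)<\alpha-\eta\ \Longrightarrow\ T\le c_W(\alpha)
\ \Longrightarrow\ F(T)\le\alpha+\eta .
\]
Each outer condition says that $T$ lies in a nonrandom half-line, and
$F(\|G\|_\infty)$ is uniform on $(0,1)$. So the first has probability at least
$\alpha-2\eta$, and the last has probability at most $\alpha+2\eta$. Therefore
$|P(T\le c_W(\alpha))-\alpha|\le3\eta$ for every $\alpha$. The same argument
applies to $\widehat T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lm}]
Here $s=-xe$, $A=xx^\top$, $H=\Sigma$ and $V=\sigma^2\Sigma$. By (A1) and (A2),
$\Ee e^4\lesssim1$ and $\Ee(w^\top x)^4\lesssim1$ for unit vectors $w$. In
particular $\|\Sigma\|\lesssim1$ and $\Ee\|x\|^4\lesssim d^2$, and (C1) follows.
For (C2), the Cauchy--Schwarz inequality gives
$w^\top(\Ee A^2)w=\sum_l\Ee[x_l^2(w^\top x)^2]\lesssim d$, and a union bound over
sub-Gaussian tails gives
$\Ee\max_i\|A_i\|^2\le d^2\,\Ee\max_{i,l}x_{il}^4\lesssim d^2\log^2N$. The
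Hessian does not depend on $\theta$, so (C3) holds with $K=1$.

The first three numbers in \eqref{eq:cond} are small because $\gamma_n>1$,
$\gamma_m>3$ and $N\ge m$. Finally $a_t=r_n^{t+1}$, so
$Na_t^2=d^{\,\gamma_k+1-t(\gamma_n-1)}$, which is small for $t=\tau_{\rm lin}$.
Theorem~\ref{theo:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:glm}]
Here $s=g'(y,x^\top\thetas)x$, $A=g''(y,x^\top\thetas)xx^\top$ and
$\|x\|\lesssim\sqrt d$. By (B1) and the mean value theorem, both $g'(a,\cdot)$
and $g''(a,\cdot)$ are $O(1)$ on $[-\Delta-\Delta',\Delta+\Delta']$. We may
therefore differentiate under the expectation near $\thetas$, which gives
$\Ee s=0$ and $H=\nabla^2\cL^\ast(\thetas)$. Also $\|s\|^2+\|A\|\lesssim d$.
Convexity gives $A\succeq0$, so $\Ee A^2\preceq\Ee[\|A\|A]\preceq CdH$. With (B3),
this proves (C1) and (C2). Take $K=Cd^{3/2}$ with $C$ large. If
$K\|\theta-\thetas\|\le1$, then $|x^\top(\theta-\thetas)|\le\Delta$, and (B1)
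gives $\|\nabla^2\cL(\theta;Z)-A\|\le\|x\|^3\|\theta-\thetas\|$. This proves (C3).

The three conditions on the exponents say that the first three numbers in
\eqref{eq:cond} are small. For the fourth, \eqref{eq:a} gives
$Ka_t\asymp d^{-\beta_t/2}$ for each fixed $t$, where
\[
\beta_0=\gamma_n-4,\qquad \beta_{t+1}=\beta_t+\min\{\gamma_n-1,\beta_t\}.
\]
This sequence doubles until it first exceeds $\gamma_n-1$, which happens at
$\beta_{\tau_0}=(2-\nu_0)(\gamma_n-1)$. In particular $0\le\nu_0<1$. The
increments equal $\gamma_n-1$ from then on, and are at most $\gamma_n-1$ before.
Hence
\[
\beta_t\ge(t-\tau_0+2-\nu_0)(\gamma_n-1)\qquad\text{for all }t\ge0 .
\]
Take $t=\tau_{\rm glm}$. Then
$t>\tau_0-1+\nu_0+(\gamma_k-2)/(\gamma_n-1)>-1$, so the display applies and gives
$\beta_t>\gamma_n+\gamma_k-3$. This exceeds $\beta_0$, so $t\ge1$. It also shows
that $Na_t^2\asymp d^{\,\gamma_n+\gamma_k-3-\beta_t}$ is small.
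Theorem~\ref{theo:main} applies.
\end{proof}

\section{Lemmas on Bounding Gaussian Approximation Errors}\label{app:boot}

In this section we assume (C1), so that the eigenvalues of $\Omega$ are bounded
above and below by positive constants. Let $\zeta\sim\cN(0,I_d)$ be independent
of everything else, and put $\ell=\sqrt{2\log(2d)}$. Recall that a centered
Gaussian vector $\Gamma$ in $\R^d$ whose coordinates have variance at most
$\delta^2$ satisfies $\Ee\|\Gamma\|_\infty\le\ell\delta$.

\begin{lemma}\label{lem:anti}
The function $F$ is $C\ell$-Lipschitz. Consequently, for any random vectors
$U,U'$ and any $h>0$,
\[
|\rho(U')-\rho(U)|\le P(\|U'-U\|_\infty>h)+C\ell h .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
The function $M(z)=\|\Omega^{1/2}z\|_\infty$ is a maximum of $2d$ linear forms,
and $M(\zeta)$ has distribution function $F$. Almost everywhere $\nabla M$ is a
row of $\Omega^{1/2}$ up to sign, so $z^\top\nabla M=M$ and
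$\|\nabla M\|^2\ge\lambda_{\min}(\Omega)$.

Fix $u\in\R$ and $h>0$, and let $\psi=\min\{(M-u)_+,h\}$. As a function of $z_l$
alone, $M$ is convex and piecewise linear. Hence $\psi\,\partial_lM$ is bounded
and piecewise linear in $z_l$, its jumps are upward, and its slope between
breakpoints is $\mathbf 1\{u<M<u+h\}(\partial_lM)^2$. We integrate by parts in
$z_l$ against the Gaussian density and drop the nonnegative jump terms. With all
functions evaluated at $\zeta$, this gives
\[
\Ee[\zeta_l\,\psi\,\partial_lM]\ge
\Ee\big[\mathbf 1\{u<M<u+h\}(\partial_lM)^2\big].
\]
Summing over $l$, we obtain
\[
\lambda_{\min}(\Omega)\,P(u<M<u+h)\le\Ee[\psi M]\le h\,\Ee M\lesssim\ell h,
\]
which is the first claim. The second follows from
$P(\|U'\|_\infty\le u)\le P(\|U\|_\infty\le u+h)+P(\|U'-U\|_\infty>h)$ and the
same inequality with $U$ and $U'$ exchanged.
\end{proof}

\begin{lemma}\label{lem:gauss}
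(a) If $d^3\le N$, then $\rho(S)\lesssim\ell\,(d^3/N)^{1/16}$.

(b) If $G'\sim\cN(0,\Omega')$, then
$\rho(G')\lesssim\ell\,\|\Omega'-\Omega\|^{1/4}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\Gamma$ be centered Gaussian with covariance at most $2\delta^2I_d$.
Lemma~\ref{lem:anti} with $h=\sqrt\delta$ and Markov's inequality give, for
every $U$,
\begin{equation}\label{eq:noise}
|\rho(U+\Gamma)-\rho(U)|\lesssim\ell\sqrt\delta .
\end{equation}

(a) Put $\delta=(d^3/N)^{1/8}$, fix $u$, and let
$f(z)=P(\|z+\delta\zeta\|_\infty\le u)$. Differentiating the Gaussian density
shows that the third derivative of $f$ along a unit vector $w$ is
\[
\delta^{-3}\,\Ee\Big[\mathbf 1\{\|z+\delta\zeta\|_\infty\le u\}
\big((w^\top\zeta)^3-3w^\top\zeta\big)\Big]=O(\delta^{-3}),
\]
uniformly in $z$, $w$ and $u$. Write $G=N^{-1/2}\sum_iG_i$, where the
$G_i\sim\cN(0,\Omega)$ are independent of each other and of the data. Replace the
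summands $-H^{-1}s_i$ of $S$ by the $G_i$, one at a time. In each replacement,
expand $f$ to second order around the normalized sum of the other $N-1$ terms.
The expectations of the two Taylor polynomials agree, because the means and
covariances do. By (C1), the remainders add up to
\[
|\Ee f(S)-\Ee f(G)|\lesssim
\frac{\Ee\|H^{-1}s\|^3+\Ee\|G\|^3}{\delta^3\sqrt N}
\lesssim\frac{d^{3/2}}{\delta^3\sqrt N}=\delta .
\]
Thus $\rho(S+\delta\zeta)\le\rho(G+\delta\zeta)+C\delta$. Now apply
\eqref{eq:noise} to both sides, and use $\rho(G)=0$ and $\delta\le1$.

(b) Put $\delta^2=\|\Omega'-\Omega\|$, which we may assume positive. The matrix
$\Omega'-\Omega+\delta^2I_d$ lies between $0$ and $2\delta^2I_d$. Let $\Gamma$ be
centered Gaussian with this covariance and independent of $G$. Then
$G'+\delta\zeta$ and $G+\Gamma$ have the same law, and we apply \eqref{eq:noise}
to each.
\end{proof}

\section{A Lemma on Bounding Bahadur Representation Errors}

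For a set $B$ of indices, define the remainder $R_B$ by
\begin{equation}\label{eq:R}
\nabla\cL_B(\theta)=\nabla\cL_B(\thetas)+H(\theta-\thetas)+R_B(\theta).
\end{equation}
By (C3) and the mean value inequality,
\begin{equation}\label{eq:Rbd}
\|R_B(\theta)\|\le\|H_B-H\|\,\|\theta-\thetas\|+K\|\theta-\thetas\|^2
\qquad\text{if }K\|\theta-\thetas\|\le1 .
\end{equation}

\begin{lemma}\label{lem:bahadur}
Assume (C1)--(C3), suppose that $Kr_n$ is small, and put $b=Kr_N^2=Kd/N$. Then
$\htheta$ and all the CSL iterates are well defined w.h.p., and for each fixed
$t\ge0$,
\[
\|\htheta-\thetao\|\prec b,\qquad
\sup_{j\ge t}\|\ttheta^{(j)}-\thetao\|\prec a_t+b .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bahadur}]
We first locate the two minimizers. Fix a constant $c_0\in(0,1]$ with
$H\succeq3c_0I_d$, and let $\cU=\{\theta:K\|\theta-\thetas\|\le c_0\}$. By (C3)
and Lemma~\ref{lem:conc}, w.h.p.\ both $\nabla^2\cL_1$ and $\nabla^2\cL_N$ are at
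least $c_0I_d$ throughout $\cU$. Then, for $\theta\in\cU$,
\[
(\theta-\thetas)^\top\nabla\cL_1(\theta)\ge
\|\theta-\thetas\|\big(c_0\|\theta-\thetas\|-\|\nabla\cL_1(\thetas)\|\big).
\]
Since $K\|\nabla\cL_1(\thetas)\|\prec Kr_n$ is small, the right side is w.h.p.\
positive on the boundary of $\cU$. By convexity, $\cL_1$ then has a unique
minimizer, and it is interior to $\cU$. The left side vanishes there, so
$\|\ttheta^{(0)}-\thetas\|\prec r_n$. In the same way
$\|\htheta-\thetas\|\prec r_N$. Lemma~\ref{lem:conc} also gives
$w:=\|\thetao-\thetas\|\prec r_N$.

Both claims now come from \eqref{eq:R}, written in the form
\[
\nabla\cL_N(\theta)=H(\theta-\thetao)+R_N(\theta).
\]
Taking $\theta=\htheta$ and using \eqref{eq:Rbd}, we get
$\|\htheta-\thetao\|\prec r_N^2+Kr_N^2\le2b$. Taking
$\theta=\ttheta^{(j)}\in\cU$ and using \eqref{eq:csl}, we get
\[
\ttheta^{(j+1)}-\thetao=\nabla^2\cL_1(\theta)^{-1}
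\Big[\big(\nabla^2\cL_1(\theta)-H\big)(\theta-\thetao)-R_N(\theta)\Big].
\]
Write $e_j=\|\ttheta^{(j)}-\thetao\|$, so that $\|\theta-\thetas\|\le e_j+w$.
Then (C3), \eqref{eq:Rbd} and $2e_jw\le e_j^2+w^2$ give
\begin{equation}\label{eq:rec}
e_{j+1}\le(p+CKe_j)\,e_j+q\qquad\text{if }\ttheta^{(j)}\in\cU,
\end{equation}
where
\[
p=C\big(\|H_1-H\|+\|H_N-H\|\big)\prec r_n,\qquad
q=C\big(\|H_N-H\|\,w+Kw^2\big)\prec b .
\]

Since $b\le r_N$, the radius $\bar e=\max\{e_0,2q\}$ satisfies $\bar e\prec r_n$.
So w.h.p.\ the ball of radius $\bar e$ around $\thetao$ lies in $\cU$, and
$p+CK\bar e\le1/2$. By induction from \eqref{eq:rec}, all iterates then stay in
this ball and satisfy $e_{j+1}\le\max\{e_j,2q\}$. Hence
$\sup_{j\ge t}e_j\le\max\{e_t,2q\}$, and it remains to show that
$e_t\prec a_t+b$. This holds for $t=0$. If it holds for $t$, then \eqref{eq:rec}
gives
\[
e_{t+1}\prec(r_n+Ka_t+Kb)(a_t+b)+b\lesssim a_{t+1}+b,
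\]
because $r_n$, $Ka_t$ and $Kb$ are all at most $Kr_n\le1$.
\end{proof}

\section{A Lemma on Bounding Variance Estimation Errors}

\begin{lemma}\label{lem:var}
Under the hypotheses of Theorem~\ref{theo:main}, $\|\hO-\Omega\|$ is small.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $v=\btheta-\thetas$. Since $\tau-1\ge t-1$, Lemma~\ref{lem:bahadur} gives
$\|v\|\prec a_{t-1}+r_N$. From \eqref{eq:a} and $a_t\le N^{-1/2}$ we have
\[
a_{t-1}\le\sqrt{d/n},\qquad a_{t-1}\le a_t/r_n\le\sqrt{d/k},\qquad
Ka_{t-1}^2\le a_t .
\]
As $m\le2\max\{n,k\}$, it follows that
\begin{equation}\label{eq:v}
\|v\|\prec r_n,\qquad \|v\|\prec\sqrt{d/m},\qquad
\sqrt N\,K\|v\|^2\prec\sqrt N\,a_t+Kd/\sqrt N .
\end{equation}
By the first bound, (C3) and Lemma~\ref{lem:conc},
$\|\nabla^2\cL_1(\btheta)-H\|\prec Kr_n$. Thus $\|\tT-H^{-1}\|$ is small, and it
suffices to prove that $\|YY^\top-V\|$ is small.

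The vectors $\xi_B=|B|^{-1/2}\sum_{i\in B}s_i$, one for each block, are
independent and have $\Ee\,\xi_B\xi_B^\top=V$. Expanding the fourth power gives
$\Ee\|\xi_B\|^4\le3\,\Ee\|s\|^4\lesssim d^2$, whatever the size of $B$. So the
matrix $X$ with columns $X_B=\xi_B/\sqrt m$ satisfies
\[
\Ee\|XX^\top-V\|_F^2=\frac1{m^2}\sum_B\Ee\|\xi_B\xi_B^\top-V\|_F^2
\lesssim\frac{d^2}m .
\]
Hence $\|XX^\top-V\|$ is small, and $\|X\|\prec1$.

Now substitute \eqref{eq:R} into \eqref{eq:Y}. The term $Hv$ cancels, leaving
\[
Y_B-X_B=\sqrt{|B|/m}\,\big(R_B(\btheta)-R_N(\btheta)-\nabla\cL_N(\thetas)\big).
\]
Since $R_N$ is the mean of the $R_B$ with weights $|B|/N$, we have
$\sum_B|B|\,\|R_B-R_N\|^2\le\sum_B|B|\,\|R_B\|^2$. By \eqref{eq:Rbd}, w.h.p.
\[
\|Y-X\|_F\le\|v\|\Big(\frac1m\sum_B|B|\,\|H_B-H\|_F^2\Big)^{1/2}
+\sqrt{N/m}\,K\|v\|^2+\sqrt{N/m}\,\|\nabla\cL_N(\thetas)\| .
\]
For every block, (C2) gives
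$|B|\,\Ee\|H_B-H\|_F^2=\Ee\|A-H\|_F^2\le\operatorname{tr}\Ee A^2\lesssim d^2$.
So by \eqref{eq:v} the first term is $\prec\sqrt{d^3/m}$ and the second is small.
The third is $\prec\sqrt{d/m}$. Therefore $\|Y-X\|$ is small, and so is
\[
\|YY^\top-V\|\le\|XX^\top-V\|+2\|X\|\,\|Y-X\|+\|Y-X\|^2 . \qedhere
\]
\end{proof}

\begin{rem}
As in the proofs of \citet{ycc20}, all gradients in \eqref{eq:Y} are evaluated at
$\btheta$. In \nkg{} the master could instead evaluate its $n$ individual
gradients at $\ttheta$, which obeys the same bounds \eqref{eq:v}. By (C3), this
w.h.p.\ moves the column for the $i$th observation by at most
$m^{-1/2}(\|A_i\|+1)\|\ttheta-\btheta\|$. The total change in $Y$ is
$\prec\sqrt{d^3/m}$ in Frobenius norm, so all our results hold for that version
too.
\end{rem}

\section{A Technical Lemma}

We quote the upper bound of \citet[Theorem I]{tro16}. If $M_1,\dots,M_q$ are
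independent, centered, symmetric $d\times d$ random matrices and
$C_d=4(1+2\lceil\log(2d)\rceil)$, then
\begin{equation}\label{eq:tropp}
\Big(\Ee\Big\|\sum_iM_i\Big\|^2\Big)^{1/2}\le
\Big(C_d\Big\|\sum_i\Ee M_i^2\Big\|\Big)^{1/2}
+C_d\Big(\Ee\max_i\|M_i\|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:conc}
Under (C1) and (C2), if $d\le n$, then
\[
\|\nabla\cL_1(\thetas)\|+\|H_1-H\|\prec r_n,\qquad
\|\nabla\cL_N(\thetas)\|+\|H_N-H\|\prec r_N .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $B$ be a set of $q\in\{n,N\}$ indices. Then
$\Ee\|\nabla\cL_B(\thetas)\|^2=\operatorname{tr}V/q\lesssim d/q$. Apply
\eqref{eq:tropp} to $M_i=(A_i-H)/q$ for $i\in B$. Since
$\Ee(A-H)^2\preceq\Ee A^2$, condition (C2) gives
\[
\big(\Ee\|H_B-H\|^2\big)^{1/2}\lesssim\big(\sqrt{d/q}+d/q\big)\log^2N
\lesssim\sqrt{d/q}\,\log^2N .
\]
Both claims follow from Markov's inequality.
\end{proof}

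\end{document}
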